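# Worst-Case Queues of Order √K Are Necessary and Sufficient for Near-Lossless Fair Worker Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the crowdsensing model of Gao et al., a platform with budget $B$ recruits $K$ workers per round and owes each worker a minimum fraction of the rounds. A virtual queue records the turns that a worker has missed. We study how short these queues can be kept without giving up sensing quality. For every $K\ge 900$, we construct an instance on which any policy that keeps the queues at most $\sqrt K/20$ has regret linear in $B$, although the qualities are known and the quotas can be arbitrarily small. Conversely, suppose that the quality distributions are known and an optimal lottery over teams is given. For any fixed $\gamma\in(1/2,1]$, queues of length $O(\sqrt K+\ln^\gamma(1/\epsilon))$ then suffice to collect a $1-\epsilon$ fraction of the long-run fair optimum. This queue bound holds with certainty and is independent of the number of workers and of the budget. Hence, for any fixed $\beta<1$, the worst-case requirement is $\Theta(\sqrt K)$ whenever $e^{-K^\beta}\le\epsilon\le 1/(4K^2)$. For unknown qualities, known costs and positive quotas, exact optimization gives logarithmic gap-dependent regret with queues $O(\sqrt K+\ln T)$ over at most $T$ rounds. Whether queues $O(\sqrt K)$ permit exactly zero asymptotic loss on every instance remains open.

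**Index Terms**—Crowdsensing, worker recruitment, fairness, virtual queues, lower bounds, discrepancy.

## 1 Introduction

A Mobile Crowdsensing (MC) platform depends on workers who may leave if they are recruited too rarely. Gao et al. [1] therefore add a fairness requirement to budgeted worker recruitment. Each round has $K$ seats, and worker $i$ must occupy a seat in at least a fraction $\eta_i$ of the rounds. Their algorithm FAUWR keeps a virtual queue of missed turns for each worker and adds a multiple of it to the worker's index. They prove regret bounds for their two algorithms without fairness, and evaluate FAUWR by simulation.

A long-run fraction says little about what a worker experiences. A bound $D$ on the queue is much stronger: in every window of $n$ rounds, worker $i$ is recruited at least $\eta_i n-D$ times. We ask how small any improvement of FAUWR could make $D$ while retaining essentially all of the sensing quality.

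If each worker contributed a fixed amount, classical proportional scheduling would keep all queues below 2 at no asymptotic cost [6], [7]. In heterogeneous MC, however, a task receives only its best report. The value of a worker therefore depends on the rest of the team. The platform must arrange whole teams in time, and each team changes $K$ queues at once.

We show that the resulting queue requirement has order $\sqrt K$. Our results are the following.

- **Lower bound (Theorem 1).** For every $K\ge900$ and every common quota $\eta\in(0,1/3]$, there is an instance on which queues of at most $\sqrt K/20$ cost an asymptotic fraction $\eta/K^2$ of the optimum. It has unit costs, known qualities, and one option of at most nine tasks per worker.
- **Matching schedule (Theorems 2 and 3).** Fix $\gamma\in(1/2,1]$. Any given lottery over teams that meets the quotas can be scheduled with queues $O(\sqrt K+\ln^\gamma(1/\epsilon))$ and asymptotic relative loss $\epsilon$. If an optimal lottery has smallest positive probability $p_{\min}$, queues $O(\sqrt K+\ln^\gamma(1/p_{\min}))$ permit bounded regret.
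- **Unknown qualities (Theorem 4).** With positive quotas, known costs and exact optimization, a learning policy has logarithmic gap-dependent regret against the fair optimum. Its queues are $O(\sqrt K+\ln T)$ with certainty, where $T$ bounds the number of rounds.
- **Limit of FAUWR (Theorem 5).** For every $D\ge1$, there is an instance with $K=1$ on which every tuning of FAUWR that keeps the queues at most $D$ has regret at least $B/(120D)-O(D^3)$.

The schedule builds on the vector-balancing walk of Altschuler and Tikhomirov [9]. Their guarantee fails with a probability bounded in proportion to the horizon. We make a failed step affect only one round, so that the queue bound survives every failure.

Section 2 states the problem, and Section 3 proves the lower bound. Section 4 presents the scheduler, which Section 5 combines with learning. Section 6 analyzes FAUWR. Sections 7 and 8 discuss earlier work and open questions.

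## 2 System Model & Problem

### 2.1 Model

There are $N$ workers and $M$ tasks, with task weights $w_j$ summing to 1. Each worker offers finitely many options. An option consists of a nonempty task set and a known cost in $[c_{\min},1]$, where $c_{\min}>0$.

A *team* $P$ consists of $K$ options from distinct workers. Its cost is $c(P)$, and $a(P)\in\{0,1\}^N$ indicates its members. A recruited worker $i$ reports on each task of the chosen option, with a quality drawn from a distribution $F_i$ on $[0,1]$. All reports are independent. A task receives the maximum quality reported for it, or zero if it is uncovered. We write $u(P)\in[0,1]$ for the expected weighted sum of these maxima.

The quotas $\eta_i\in[0,1]$ satisfy $\sum_i\eta_i\le K\le N$. If $P^t$ is recruited in round $t$, the queues evolve by

$$V_i(0)=0,\qquad V_i(t)=\max\{0,\;V_i(t-1)+\eta_i-a_i(P^t)\}.\tag{1}$$

This is the queue of [1, Eq. (42)], indexed at the end of the round. A policy is **$D$-fair** if, with certainty, $V_i(t)\le D$ for every worker and every round played. By unrolling (1), this is equivalent to

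$$\sum_{t\in I}a_i(P^t)\ge\eta_i|I|-D\tag{2}$$

for every worker $i$ and every window $I$ of consecutive rounds played.

### 2.2 Problem

A *lottery* $p$ is a probability distribution on teams. We identify a team with its point mass and extend $a$, $c$ and $u$ linearly. A lottery is *fair* if $a(p)\ge\eta$ coordinatewise. Define

$$\rho=\max_{p\text{ fair}}\frac{u(p)}{c(p)},\qquad \Delta(p)=\rho\,c(p)-u(p).$$

A fair lottery has $\Delta(p)\ge0$, and it is *optimal* if $\Delta(p)=0$. Note that $\rho K\le1/c_{\min}$.

Up to $o(B)$, the best total quality under long-run quotas is $\rho B$. Independent draws from an optimal lottery attain it. Conversely, if all deficits are $o(B)$, the empirical team frequencies accumulate only at fair lotteries. For a policy that plays $\tau$ rounds at total cost at most $B$, we therefore define the regret as

$$R(B)=\rho B-\mathbb E\sum_{t\le\tau}u(P^t).$$

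Let $D^*(K,\epsilon)$ be the infimum of the values $D$ for which every instance with team size $K$ admits $D$-fair policies with $R(B)\le\epsilon\rho B+o(B)$. In this definition the distributions are known and computation is unrestricted.

## 3 Lower Bound

### 3.1 Basic Idea

We design tasks so that, apart from one default team, the efficient teams are the words of a Hadamard code. These words are orthogonal, so their imbalances cannot cancel within a short window. Hadamard matrices are a classical source of discrepancy lower bounds; see [19]. Here they must be enforced by small task sets, and the bound must hold for a platform that may exceed the quotas.

### 3.2 Detailed Construction

Fix $K\ge900$ and $\eta\in(0,1/3]$. Let $m=2^r$ satisfy $K/6<m\le K/3$. Call the nonzero vectors of $\mathbb F_2^r$ *positions*.

For each position $\alpha$ that is not a unit vector, let $e(\alpha)$ be the unit vector of its last nonzero coordinate. Create three new binary variables, representing $\alpha$, $e(\alpha)$ and $\alpha+e(\alpha)$, and require their sum to be even. This creates fewer than $K$ variables, and every position is represented. Add further representatives of one position until there are exactly $K$ variables. Finally, join the representatives of each position by a directed path of equality constraints.

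By induction on the Hamming weight of $\alpha$, this system has exactly $m$ solutions. The solution indexed by $s\in\mathbb F_2^r$ gives every representative of $\alpha$ the value $\langle s,\alpha\rangle$.

Each variable $x$ has two *bit workers* $x^0,x^1$ and one *default worker* $x^*$, so $N=3K$. Arrange the variables in a cycle. We specify each task by the workers who cover it.

| Type | One task for each | Covering workers |
|---|---|---|
| 1 | variable $x$ | $x^0,x^1,x^*$ |
| 2 | variable $x$, with cyclic successor $y$ | $x^0,x^1,y^*$ |
| 3 | constraint on $(x_1,\dots,x_k)$ and violating assignment $(b_1,\dots,b_k)$ | $x_1^{1-b_1},\dots,x_k^{1-b_k},x_1^*$ |
| 4 | variable $x$ | $x^*$ |

Each worker has a single option, containing all the tasks listed for that worker. All costs and qualities equal 1, all weights equal $1/M$, and all quotas equal $\eta$. Unit costs fit the cost model of [1] after a suitable choice of each worker's cost parameter.

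A variable occurs in at most one parity constraint and two equalities, and it comes first in at most one equality. Thus each option has at most nine tasks, each task has at most four covering workers, and $3K\le M\le7K$.

### 3.3 Performance Analysis

Let $h(P)$ count the uncovered tasks of types 1–3, and let $b(P)$ count the bit workers in $P$. Exactly $b(P)$ default workers are absent, so

$$u(P)=1-\frac{h(P)+b(P)}{M}.\tag{3}$$

**Lemma 1.** The teams with $h(P)=0$ are the all-default team and the $m$ teams that encode solutions. Moreover, $\rho=U/K$, where $U=1-2K\eta/M\ge7/9$.

*Proof:* To cover type 1, a team must contain exactly one worker of each variable. Type 2 then says that choosing $x^*$ forces the default worker of the next variable. The team is therefore all-default or encodes a binary assignment. The all-default team covers type 3, and an assignment covers type 3 exactly when it is a solution.

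A fair lottery recruits at least $2K\eta$ bit workers in expectation, so its value is at most $U$ by (3). Give each solution probability $2\eta/m$, and give the all-default team probability $1-2\eta\ge\eta$. Each variable is uniform over the solutions, so this lottery is fair and has value $U$. Every team costs $K$. ■

Write (1) as $V_i(t)=V_i(t-1)+\eta-a_i(P^t)+\omega_i(t)$, where $\omega_i(t)\ge0$ is service that was not owed. If $n_i(I)$ counts the recruitments of $i$ in $I=[t_1,t_2]$, then

$$n_i(I)-\eta|I|=V_i(t_1-1)-V_i(t_2)+\sum_{t\in I}\omega_i(t).\tag{4}$$

Let $L_t=h(P^t)+\sum_{i\text{ a bit worker}}\omega_i(t)$, and let $\ell=\lceil m/(4\eta)\rceil$.

**Lemma 2.** In a $D$-fair run with $D\le\sqrt K/20$, every window $I$ of $\ell$ rounds has $\sum_{t\in I}L_t\ge1$.

*Proof:* Suppose that the sum is less than 1. Then $h(P^t)=0$ throughout $I$. By (4), every bit worker satisfies

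$$-D\le n_i(I)-\eta\ell\le D+1.$$

Let $k_s$ count the uses of solution $s$ in $I$, and let $W=\sum_s k_s$. If $x$ represents $\alpha$, then

$$W=n_{x^0}(I)+n_{x^1}(I),\qquad X_\alpha:=\sum_s k_s(-1)^{\langle s,\alpha\rangle}=n_{x^0}(I)-n_{x^1}(I).$$

Since $m/2\le2\eta\ell<m/2+1$, we get $|W-m/2|\le2D+3$ and $|X_\alpha|\le2D+1$.

Parseval's identity and the integrality of the $k_s$ give

$$W^2+\sum_{\alpha\ne0}X_\alpha^2=m\sum_s k_s^2\ge mW.$$

Completing the square, we obtain

$$\frac{m^2}{4}\le\Big(W-\frac m2\Big)^2+\sum_{\alpha\ne0}X_\alpha^2\le m(2D+3)^2.$$

Hence $2D+3\ge\sqrt m/2>\sqrt K/5$. But $D\le\sqrt K/20$ and $K\ge900$ imply $2D+3\le\sqrt K/5$, a contradiction. ■

**Theorem 1.** Let $K\ge900$, $\eta\in(0,1/3]$ and $D\le\sqrt K/20$. On the instance above, every $D$-fair policy, even one that knows the instance, satisfies

$$R(B)\ge\frac{\eta}{K^2}\,\rho B-D-1.$$

*Proof:* Consider any run, of length $\tau\le B/K$. Apply (4) to the whole run for each of the $2K$ bit workers. With (3) and Lemma 2, this gives

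$$U\tau-\sum_{t\le\tau}u(P^t)\ge\frac{\sum_{t\le\tau}L_t-2KD}{M}\ge\frac{\tau}{M\ell}-D-1.$$

We have $\ell\le K/(12\eta)+1\le K/(11\eta)$, so $M\ell\le K^2/\eta$. Therefore

$$\rho B-\sum_{t\le\tau}u(P^t)\ge U\Big(\frac BK-\tau\Big)+\frac{\eta\tau}{K^2}-D-1\ge\frac{\eta}{K^2}\cdot\frac BK-D-1.$$

Use $B/K\ge\rho B$ and take expectations. ■

## 4 Algorithm Design

We now convert lotteries into schedules. Throughout this section, $\gamma\in(1/2,1]$ is fixed.

### 4.1 Basic Solution

For each round, we list many candidate teams whose average is close to the lottery. A tournament repeatedly halves this list. The winner of each match is chosen by a signing procedure that keeps the accumulated imbalance bounded.

Occasionally the procedure declares a draw, and the average of the two contestants advances. A draw adds no imbalance, but it may leave a fractional team at the end. We round only those exceptional rounds.

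The first tool is a known rounding lemma [7], [8].

**Lemma 3.** Let $y^1,\dots,y^T\in[0,1]^n$ each have coordinate sum equal to an integer $k$. There are random vectors $z^t\in\{0,1\}^n$ with coordinate sum $k$ and $\mathbb Ez^t=y^t$ such that, with certainty,

$$\Big\|\sum_{s\le t}(z^s-y^s)\Big\|_\infty<1\quad\text{for all }t.$$

In particular, the error on every window is less than 2.

*Proof:* Give a node for round $t$ a supply of $k$. Send flow $y_i^t$ from it to a node $(i,t)$. Send flow $\sum_{s\le t}y_i^s$ from $(i,t)$ to $(i,t+1)$, where all nodes $(i,T+1)$ are merged into the sink. By integrality of flow polytopes, this flow is a convex combination of integer flows that round each arc up or down. Sample one of them. ■

The second tool uses the following result.

**Three-way coupling** (Aden-Ali [10, Lemma 6]). Suppose that $0\le p_k^+,p_k^-\le1/3$ and $p_k^++p_k^-\ge1/3$ for $k=1,2,3$. Then there are coupled variables $\xi_k\in\{-1,0,1\}$ with $\Pr(\xi_k=\pm1)=p_k^\pm$ whose sum is always $1$ or $-1$.

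The walk and the curvature criterion in the next proof follow [9]. We add a second coupling, which preserves the bound when the criterion fails.

**Lemma 4.** There is a constant $A_\gamma$ with the following property. Let $s\ge1$ and $\delta\in(0,1/2]$. An online randomized procedure assigns values $\sigma_t\in\{-1,0,1\}$ to any fixed sequence $v_t\in[-1,1]^n$ with $\|v_t\|_2^2\le s$, so that:

1. with certainty, $\|\sum_{t\in I}\sigma_tv_t\|_\infty\le A_\gamma(\sqrt s+\ln^\gamma(1/\delta))$ for every window $I$;
2. $\Pr(\sigma_t=1)=\Pr(\sigma_t=-1)\ge(1-\delta)/2$ for every $t$.

*Proof:* Put $\beta=1/(2\gamma)$ and $b=2\beta/(1-\beta)$, so that $\beta=b/(b+2)$ and $b\ge2$. On $(-1,1)$, define

$$\psi(y)=(1-y)^{-b}+(1+y)^{-b},\qquad Y(y)=(1-|y|)^{-b-2}.$$

Let $y$ have density proportional to $e^{-\psi}$. Since $Y^\beta\le\psi$, the constant $H=\mathbb E[Ye^{Y^\beta/2}]$ is finite. Set

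$$\kappa=b(b+1)2^{b+3},\qquad q=\max\{2sH,\;(4\ln(6/\delta))^{1/\beta}\},\qquad r=\sqrt{\kappa q}.$$

Let $\mu$ be the density proportional to $\exp(-\sum_i\psi(z_i/r))$ on $(-r,r)^n$, and zero elsewhere.

*The procedure.* Start three walkers with law $\mu$. When $v$ arrives, a walker at $z$ moves to $z\pm v$ with probability

$$p^\pm(z)=\tfrac13\min\{1,\mu(z\pm v)/\mu(z)\},$$

and otherwise stays. Call the walker *balanced* if $p^+(z)+p^-(z)\ge1/3$.

If all three walkers are balanced, couple their moves by the three-way coupling. Otherwise choose $k\in\mathbb Z_3$ uniformly. Walker $k$ moves by $+v$ with three times its probability $p^+$, walker $k+1$ moves by $-v$ with three times its probability $p^-$, and the remaining walker stays. In both cases each walker has the prescribed marginal, and the three step coefficients sum to an element of $\{-1,0,1\}$.

Let $\sigma_t$ be this sum multiplied by one independent fair sign, drawn once for the whole sequence. No walker leaves the cube, so every window sum has sup norm at most $6r$. This proves claim 1. The fair sign gives the symmetry in claim 2.

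The moves satisfy $\mu(z)p^+(z)=\mu(z+v)p^-(z+v)$, so each walker has law $\mu$ at all times. It remains to show that a point $z\sim\mu$ is unbalanced with probability at most $\delta/3$.

*A sufficient condition for balance.* Write $y_i=z_i/r$ and $Y_i=Y(y_i)$. Suppose that $\sum_i v_i^2Y_i\le q$. Then $|v_i|/r\le(1-|y_i|)/2$ for each $i$. Consequently $\psi''\le\kappa Y_i$ between $y_i-v_i/r$ and $y_i+v_i/r$. Taylor's theorem gives

$$\ln\frac{\mu(z)^2}{\mu(z+v)\mu(z-v)}\le\frac{\kappa}{r^2}\sum_i v_i^2Y_i\le1.$$

The two ratios $\mu(z\pm v)/\mu(z)$ thus sum to at least $2e^{-1/2}>1$. Their truncations at 1 still sum to at least 1, so $z$ is balanced.

*The tail bound.* If $v_i^2Y_i>q$, then $Y_i>q$. Markov's inequality therefore gives

$$\sum_i\Pr(v_i^2Y_i>q)\le\sum_i\frac{v_i^2H}{q}e^{-q^\beta/2}\le e^{-q^\beta/2}.$$

Put $Z_i=v_i^2Y_i\,\mathbb I\{v_i^2Y_i\le q\}$ and $\lambda=q^{\beta-1}/2$. Then $\lambda Z_i\le Y_i^\beta/2$. From $e^x\le1+xe^x$ we obtain $\mathbb Ee^{\lambda Z_i}\le1+\lambda v_i^2H$. By independence,

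$$\Pr\Big(\sum_iZ_i>q\Big)\le e^{\lambda(sH-q)}\le e^{-q^\beta/4}.$$

Hence $z$ is unbalanced with probability at most $2e^{-q^\beta/4}\le\delta/3$. ■

### 4.2 Detailed Algorithm

The input is a sequence of lotteries $p^1,\dots,p^T$. It is constant on each of $J$ consecutive *epochs*, and each lottery is supported on at most $S$ teams. An epoch's lottery is needed only when that epoch begins.

We also allow an auxiliary nonnegative vector $g(P)$ with $\|g(P)\|_1\le1$, and put $f(P)=(a(P),g(P))$, extended linearly. For any lotteries $\pi,\pi'$, the vector $f(\pi)-f(\pi')$ has entries in $[-1,1]$ and squared Euclidean norm at most $2K+2$.

**Algorithm 1** Tournament-based Fair Scheduling (TFS)

**Require:** the lotteries, $S$, $g$, and $\epsilon\in(0,1)$.

1. Set $d=\lceil\log_2(2S)\rceil$. Start $d$ independent copies of Lemma 4, where copy $k$ has $s=2K+2$ and $\delta=\epsilon2^{-k}$. These copies are never restarted. Perform steps 2–5 for each epoch.
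2. Apply Lemma 3, with coordinate sum 1, to repeated copies of the epoch's lottery. Draw $2^d$ consecutive candidate teams for each round.
3. For each round $t$ in order, and for $k=d,\dots,1$, pair the $2^k$ entries of its list. For each pair $(\pi,\pi')$, feed $f(\pi)-f(\pi')$ to copy $k$ and obtain $\sigma$. Replace the pair by $\frac{1+\sigma}2\pi+\frac{1-\sigma}2\pi'$. Call the last remaining entry $\pi^t$.
4. Apply Lemma 3 to the vectors $a(\pi^t)$ of the epoch, obtaining $K$ workers for each round.
5. If $\pi^t$ is a single team, call round $t$ *pure* and recruit that team. Otherwise recruit the workers from step 4, each with their cheapest option.

In a pure round, $a(\pi^t)$ is integral, so steps 4 and 5 select the same workers.

### 4.3 Performance Analysis

**Theorem 2.** There is a constant $C_\gamma\ge1$ such that the following holds for every fixed input, with

$$D=C_\gamma\big(\sqrt K+\ln^\gamma(1/\epsilon)\big)+3J.\tag{5}$$

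(a) With certainty, every window $I$ satisfies

$$\Big\|\sum_{t\in I}\big(f(\pi^t)-f(p^t)\big)\Big\|_\infty\le D,\qquad \Big\|\sum_{t\in I}\big(a(P^t)-a(p^t)\big)\Big\|_\infty\le D.$$

(b) For every round $t$ and team $P$,

$$\Pr(\text{round }t\text{ is pure and }P^t=P)\ge(1-\epsilon)p^t(P).$$

*Proof:* On the part of $I$ inside one epoch, each team's number of candidacies differs from its mean by less than 2. Averaging the candidates of each round therefore gives a total error of at most $2S/2^d\le1$ in each coordinate of $f$. Over all epochs, this error is at most $J$.

A match at level $k$ with input vector $v$ changes the list average of $f$ by $2^{-k}\sigma v$. The matches belonging to $I$ are consecutive inputs of copy $k$. By Lemma 4, all levels together contribute at most

$$\sum_{k\ge1}2^{-k}A_\gamma\Big(\sqrt{2K+2}+\ln^\gamma(2^k/\epsilon)\Big)\le C_\gamma\big(\sqrt K+\ln^\gamma(1/\epsilon)\big).$$

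Step 4 adds at most $2J$ to each worker coordinate. This proves (a).

Each candidate for round $t$ has law $p^t$. The entire input sequence of copy $k$ is independent of that copy's randomness. Conditional on the contestants, each outcome $\sigma=\pm1$ therefore has probability at least $(1-\epsilon2^{-k})/2$. Induction over the levels gives

$$\Pr(\pi^t=P)\ge p^t(P)\prod_{k=1}^d(1-\epsilon2^{-k})\ge(1-\epsilon)p^t(P).\qquad■$$

To respect the budget, take $g(P)=c(P)/K$ and $T=\lfloor B/(Kc_{\min})\rfloor$, and stop before the first unaffordable team.

**Lemma 5.** For any fixed sequence of fair lotteries, this policy is $D$-fair with $D$ as in (5), and

$$\rho B-\mathbb E\sum_{t\le\tau}u(P^t)\le\epsilon\rho B+\sum_{t\le T}\Delta(p^t)+\frac{4ND}{Kc_{\min}}.$$

*Proof:* Fairness follows from (2) and Theorem 2(a).

Let $\tau_0\le T$ be maximal with $\sum_{t\le\tau_0}c(p^t)\le B$. This sum exceeds $B-K$. By Theorem 2(b), the first $\tau_0$ scheduled teams have expected total value at least

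$$(1-\epsilon)\sum_{t\le\tau_0}u(p^t)\ge(1-\epsilon)\rho B-\rho K-\sum_{t\le T}\Delta(p^t).$$

We next bound how many of these teams are unaffordable. Let $c_i^-$ be the cost of worker $i$'s cheapest option. A pure round costs $c(\pi^t)$ and has no rounding error. Any other round costs $\sum_i c_i^-a_i(P^t)$, whereas $c(\pi^t)\ge\sum_i c_i^-a_i(\pi^t)$. Each worker's prefix rounding error is less than $J$. Using the cost coordinate of Theorem 2(a), we get

$$\sum_{t\le\tau_0}c(P^t)\le\sum_{t\le\tau_0}c(\pi^t)+NJ\le B+KD+NJ\le B+2ND.$$

Every round costs at least $Kc_{\min}$. Thus at most $1+2ND/(Kc_{\min})$ of these rounds are lost, each of value at most 1. Together with $\rho K\le1/c_{\min}$, this proves the lemma. ■

**Theorem 3.** Fix $\gamma\in(1/2,1]$, and suppose that an optimal lottery $p$ is given.

(a) For every $\epsilon\in(0,1)$, there is a $D$-fair policy with $D=O_\gamma(\sqrt K+\ln^\gamma(1/\epsilon))$ and

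$$R(B)\le\epsilon\rho B+\frac{4ND}{Kc_{\min}}.$$

(b) Let $p_{\min}$ be the smallest positive probability in $p$. There is a $D$-fair policy with $D=O_\gamma(\sqrt K+\ln^\gamma(1/p_{\min}))$ whose regret is bounded independently of $B$.

*Proof:* Part (a) is Lemma 5 with $p^t=p$ and $J=1$.

For (b), let $g(P)$ be the unit vector indexed by $P\in\operatorname{supp}p$. We use blocks of $T_0=\lceil36C_\gamma^2K/p_{\min}^2\rceil$ rounds. Let $D_1$ be the value of (5) for $J=1$ and $\epsilon=1/(2T_0)$. Then

$$D_1\le6C_\gamma\sqrt{KT_0}\le T_0p_{\min},\qquad D_1=O_\gamma\big(\sqrt K+\ln^\gamma(1/p_{\min})\big).$$

At the start of a block, let $e$ be the vector of team counts so far minus their targets under $p$. Its entries sum to zero. We maintain $\|f(e)\|_\infty\le D_1$, which includes $\|e\|_\infty\le D_1$. Hence $p'=p-e/T_0$ is a lottery.

Run TFS on $p'$ for one block. By Theorem 2(b), all rounds are pure with probability at least $1/2$. Fix such an outcome. After $t$ rounds of the block, the count error is

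$$(1-t/T_0)\,e+\sum_{s\le t}(P^s-p').$$

Its image under $f$ has sup norm at most $2D_1$, and at most $D_1$ when $t=T_0$. The invariant is preserved.

The resulting infinite schedule is $4D_1$-fair, and every team count stays within $2D_1$ of its target. We have $\Delta(p)=0$ and $|\Delta(P)|\le1/c_{\min}$. The unspent budget is less than $K$. Therefore $R(B)\le(2D_1|\operatorname{supp}p|+1)/c_{\min}$. ■

**Corollary 1.** Fix $\beta\in(0,1)$. For $K\ge900$ and $e^{-K^\beta}\le\epsilon\le1/(4K^2)$,

$$\sqrt K/20\le D^*(K,\epsilon)\le O_\beta(\sqrt K).$$

Moreover, for large $K$, consider the instances that have an optimal lottery with $p_{\min}\ge e^{-K^\beta}$. Among these, the worst-case queue length required for sublinear regret is $\Theta_\beta(\sqrt K)$, and that order already permits bounded regret.

*Proof:* For the upper bounds, apply Theorem 3 with $\gamma=\min\{1,1/(2\beta)\}$. For the lower bounds, apply Theorem 1 with $\eta=1/3$. The optimal lottery of Lemma 1 then has $p_{\min}\ge2/K$. ■

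## 5 Unknown Quality

### 5.1 Problem Description

The distributions $F_i$ are now unknown. We assume $\eta_{\min}=\min_i\eta_i>0$ and $T=\lfloor B/(Kc_{\min})\rfloor\ge2$. We also assume exact optimization over fair lotteries for given distributions. That problem contains maximum coverage, so we make no polynomial-time claim for it.

The fair lotteries form a polytope. Each vertex is supported on at most $N+1$ teams, and the quality-to-cost ratio is maximized at a vertex. Let $\Delta_{\min}$ be the smallest positive value of $\Delta$ at a vertex, or $\infty$ if there is none.

### 5.2 Basic Solution

A sure queue bound supplies samples of every worker, so no confidence bonus is needed.

Run the budgeted TFS policy with $\gamma=1$, $\epsilon=1/T$, and epochs starting at $t_e=2^e$ for $e=0,1,\dots$. Then (5) gives $D=O(\sqrt K+\ln T)$. While $t_e<2(D+1)/\eta_{\min}$, use any fixed fair vertex.

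At the start of each later epoch, (2) guarantees at least $n_e=\lceil\eta_{\min}t_e/2\rceil$ reports from every worker. Form the empirical distribution $\widehat F_i$ from exactly the first $n_e$ reports. Let $\widehat u$ be the resulting value function, and use a fair vertex maximizing $\widehat u(p)/c(p)$. Break ties by a fixed rule.

### 5.3 Performance Analysis

**Theorem 4.** Under the assumptions of Section 5.1, this policy is $D$-fair with $D=O(\sqrt K+\ln T)$. With $G=4K^2\ln(2eN)/(\eta_{\min}c_{\min}^2)$, its regret satisfies

$$R(B)=O\left(\frac{D}{\eta_{\min}c_{\min}}+\min\Big\{\sqrt{GT},\ \frac{G\ln T}{\Delta_{\min}}\Big\}\right),$$

where the hidden constants are absolute.

*Proof:* Generate each worker's successive reports in advance. The numbers $n_e$ are deterministic, so all lotteries are functions of this table alone. Conditional on the table, TFS has a fixed input, and Lemma 5 applies. It remains to bound $\sum_t\mathbb E\Delta(p^t)$.

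The initial epochs contain at most $4(D+1)/\eta_{\min}$ rounds. Each contributes at most $1/c_{\min}$.

For a later epoch, put $\zeta=\max_i\|\widehat F_i-F_i\|_\infty$. The expected maximum on a task is $\int_0^1(1-\prod_iF_i(y))\,dy$, where the product has at most $K$ factors. Thus $|\widehat u-u|\le K\zeta$ on all lotteries. Comparing the chosen lottery $p$ with an optimal lottery $p^*$ gives

$$u(p)\ge c(p)\,\frac{u(p^*)-K\zeta}{c(p^*)}-K\zeta,\qquad\text{so}\qquad\Delta(p)\le\frac{2K\zeta}{c_{\min}}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that $\Pr(\|\widehat F_i-F_i\|_\infty>y)\le2e^{-2n_ey^2}$. A union bound and integration yield $\mathbb E\zeta^2\le\ln(2eN)/(2n_e)$. Every round $t$ of the epoch has $t<2t_e$, so

$$\mathbb E\Delta(p^t)^2\le2G/t.$$

Consequently $\mathbb E\Delta(p^t)$ is at most both $\sqrt{2G/t}$ and $2G/(t\Delta_{\min})$. Sum over $t$. The remaining terms of Lemma 5 are covered by $\epsilon\rho B\le2$ and $N/K\le1/\eta_{\min}$. ■

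The order of this queue bound cannot be improved in general. Take the instance of Theorem 1 with $\eta=1/3$, large $K$, and $K^7\le T\le e^{\sqrt K}$. Theorem 4 gives queues $O(\sqrt K)$ and regret $o(T/K^2)$. Queues of at most $\sqrt K/20$ force regret $\Omega(T/K^2)$.

## 6 Comparison with FAUWR

We evaluate FAUWR analytically, as specified by Eqs. (42) and (43) of [1]. Consider one task, unit costs and $K=1$. After an initialization round, FAUWR selects a worker maximizing

$$\overline q_i+\sqrt{\frac{2\ln\sum_{i'}n_{i'}}{n_i}}+\varrho V_i.$$

Here $\overline q_i$ is the empirical mean, $n_i$ is the sample count, $V_i$ is the current queue, and $\varrho>0$ is a tuning parameter.

**Theorem 5.** For every $D\ge1$, there is an instance with $K=1$ and $N=3$ with the following property. For every $B$ and $\varrho$, if FAUWR keeps all queues at most $D$, then

$$R(B)\ge\frac{B}{120D}-O(D^3).$$

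*Proof:* Let $\delta=1/(30D)$. The workers have deterministic qualities $1$, $1-\delta$ and $1/2$, and all quotas equal $1/10$. Thus $\rho=0.95-0.1\delta$. The run has $T=B-O(1)$ rounds.

The queue bound gives $n_i\ge t/10-D-1$ at time $t$. After $O(D^3)$ rounds, all confidence bonuses are therefore at most $\delta/10$. We may assume that the run continues for more than $10D+1$ further rounds, since otherwise the claim is trivial.

Worker 3 is selected in one of those rounds. Comparing its index with that of worker 1 gives $1/2+\delta/10+\varrho D\ge1$. Hence $\varrho\ge0.49/D$.

Suppose that a later selection of worker 1 leaves $V_1=0$. Then $V_2\ge1/10$, and the next index of worker 2 is at least

$$1-\delta+0.049/D>1+\delta/10.$$

So worker 1 is not selected in the next round.

A selection of worker 1 that leaves $V_1>0$ removes a full unit from its queue. There are at most $T/10+O(1)$ such selections. It follows that $n_1-T/10\le T-n_1+O(D^3)$, that is, $n_1\le0.55T+O(D^3)$.

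Also $n_3\ge T/10-D-1$. Up to $O(1)$, the total quality is

$$T-\delta(T-n_1)-(1/2-\delta)n_3\le(0.95-0.35\delta)T+O(D^3).$$

Subtracting this from $\rho B$ proves the claim. ■

Thus the worst-case loss of FAUWR decreases no faster than $1/D$. By Theorem 3(a), the achievable loss is at most $\exp(-\Omega_\gamma(D^{1/\gamma}))$ once $D$ exceeds a sufficiently large multiple of $\sqrt K$.

## 7 Related Work

Virtual queues for fair combinatorial bandits were studied by Li, Liu and Ji [2] for linear rewards. Patil et al. [4] enforce quotas at all times when one arm is pulled per round. The closest model with nonadditive rewards is that of Li, Liu and Ji [3]. They obtain a $(1-1/e)$-approximation for submodular utility under long-run quotas, and give a separate algorithm for short-term fairness. Neely [5] obtains logarithmic utility–delay tradeoffs in wireless networks, with constants that depend on the system. Our results determine how a sure queue bound must depend on the team size when the benchmark is the exact fair optimum.

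Proportional scheduling [6]–[8] controls individual counts but does not preserve the composition of teams. Scheduling each of the at most $N+1$ teams of an optimal vertex at its own rate preserves composition, but gives only an $O(N)$ queue bound.

Ordering teams is related to the Steinitz problem, which Chobanyan reduced to choosing signs with small prefix sums; see [14]. For $T$ sparse vectors, Banaszczyk's theorem [13] gives $O(\sqrt{K\ln(NT)})$. The Euclidean Steinitz–Bergström theorem [16] removes the horizon but gives $O(\sqrt{KN})$ here. The resolution of the Komlós conjecture [17] gives $O(\sqrt K)$ for one signed sum, without controlling all windows.

Altschuler and Tikhomirov [9] obtain $O(\sqrt K)$ prefix discrepancy when $K\gtrsim\ln T(\ln\ln T)^{2+\theta}$, for any fixed $\theta>0$. Hmadi, as described in [15], obtains a similar result under Euclidean and coordinate bounds. These are the closest results to ours. Lemma 4 adapts the method of [9], which uses Aden-Ali's coupling [10] and the earlier walks of [11], [12]. Theorem 3(b) is close to what [9] yields through Chobanyan's reduction.

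Theorems 2 and 3(a) go further: their queue bounds hold with certainty and do not depend on the horizon, the number of workers, or the smallest lottery probability. Repeated halving by signs is also used in kernel thinning [18]. The additional ingredient here is to propagate draws as mixtures and to round only the affected rounds.

## 8 Conclusion & Future Work

We have determined the worst-case queue length needed for near-lossless fair recruitment in the model of [1]. For fixed $\beta<1$ and relative losses between $e^{-K^\beta}$ and $1/(4K^2)$, it is $\Theta(\sqrt K)$. Linear regret below this order persists with known qualities, small options and arbitrarily small quotas. With positive quotas and exact optimization, unknown qualities can be learned with logarithmic gap-dependent regret and an additional $O(\ln T)$ in queue length.

We have not settled the endpoint $\epsilon=0$. Theorem 3(b) depends on $p_{\min}$, and we do not know whether $D^*(K,0)$ is $O(\sqrt K)$, or even finite for every $K$. The constants in our bounds are not optimized.
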